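# The optimal number of baselines for Shapley values of feature groups

Claude

*Autonomous unpublished manuscript*

**Abstract** The baseline Shapley value of a feature group depends on the baseline, so it is usually averaged over several baselines. We determine how many are needed. Fix a model with outputs in $[-1,1]$, a target instance and a weighted background data set. Using the model and the target, we select and weight $k$ background points so as to reproduce the average value of every group of at most $t$ features. Up to absolute constants, the best error that can be guaranteed over all dimensions, models and backgrounds is $1/k$ for $t=1$, $\ln(ek)/k$ for $t=2$, and $\min\{1,\sqrt t\,k^{-1/2-1/t}\}$ for $t\ge3$. Selection therefore beats random sampling polynomially for every fixed $t$, while sampling is optimal once $t\ge\ln k$. The lower bounds are attained by single decision trees. The upper bounds are attained by linear programs, of polynomial size for fixed $t$. For averages of trees of bounded size, we also obtain rate $1/k$ with baselines shared among targets, with a factor depending on the tree size and on the number of explanations requested.

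**Keywords** interpretability, Shapley value, feature groups, baselines, tree models, discrepancy

## 1 Introduction

Shapley values [1] explain a prediction by comparing model outputs with and without some features. A model cannot be evaluated on missing features, so their values are copied from a reference instance, the *baseline*. Different baselines give different explanations.

The usual remedy is to average. Sundararajan and Najmi [2] studied the baseline Shapley value and its mean over a random baseline. Merrick and Taly [3] described several attribution methods as averages of single-baseline games. Lundberg et al. [4] computed the average over a background data set for tree models. Baniecki et al. [5] posed the problem of selecting a small background that preserves the explanation, and improved on random sampling empirically.

Xu et al. [6] moved from individual features to feature groups. They introduced the baseline group Shapley value (BGShapvalue), computed it on trees in polynomial time, and searched for salient groups of large value. They found that averaging three fixed baselines usually worked better than using fewer, and they left other baselines to future work.

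Groups make the choice harder. With $d$ features, about $d^t$ groups of size $t$ must be evaluated accurately at once, since a search may return any group whose value has been inflated. We take the average over the background data as the quantity of interest, and ask how well $k$ baselines can represent it. General approximation theorems [7] give error of order $\sqrt{t\ln d/k}$. We obtain the following results for models with outputs in $[-1,1]$.

- For one target and weighted baselines chosen from the background, we determine the optimal worst-case error for all $k$ and $t$, up to absolute constants (Theorem 1). The guarantee involves neither the dimension nor the size of the model. For small $\varepsilon$, accuracy $\varepsilon$ takes $\Theta(1/\varepsilon)$ baselines for individual features, $\Theta(\varepsilon^{-1}\ln(1/\varepsilon))$ for pairs, and $\Theta(t\,\varepsilon^{-2t/(t+2)})$ for $t\ge3$.
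- We give an algorithm that attains this error by solving linear programs. Its analysis rests on a covering theorem for vector-valued games (Theorem 2).
- We show that, for fixed $t$, synthetic baselines and arbitrary real weights improve the worst-case error by at most a factor $O_t(\ln^2k)$ (Proposition 2).
- For averages of trees of bounded size, we select baselines shared by $M$ explanations with error $O(\sqrt{\ln(2+M)}/k)$, regardless of the number of trees (Theorem 3). Without a bound on tree size, shared baselines from the background cannot beat $k^{-1/2}$ (Proposition 3).

Section 2 states the problem and the main theorem. Section 3 develops the algorithm and the upper bounds. Section 4 discusses earlier work, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Group Shapley value with multiple baselines

Write $[d]=\{1,\dots,d\}$ and let $\mathbb I[\cdot]$ be the indicator function. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. A subscript $t$ allows the constant to depend on $t$.

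Fix a model $f:\mathbb R^d\to[-1,1]$ and a target $x^*$. For a baseline $z$ and $S\subseteq[d]$, let $c_z(S)$ agree with $x^*$ on $S$ and with $z$ elsewhere. This gives a game $v_z(S)=f(c_z(S))$. For any game $v$, with real or vector values, the generalized Shapley value [8] of a group $T$ is

$$
\phi_v(T)=\sum_{S\subseteq[d]\setminus T}\frac{|S|!\,(d-|T|-|S|)!}{(d-|T|+1)!}\big(v(S\cup T)-v(S)\big). \tag{1}
$$

For $v=v_z$, this is the BGShapvalue of [6]. Let $S_p$ contain each feature independently with probability $p$. As in Owen's formula [9], the beta integral gives

$$
\phi_v(T)=\int_0^1\mathbb E\big[v(S_p\cup T)-v(S_p\setminus T)\big]\,dp. \tag{2}
$$

A *background* consists of points $z_1,\dots,z_N$ and a probability vector $w\in\mathbb R^N$. Put $\phi_w(T)=\sum_jw_j\phi_{v_{z_j}}(T)$. For other weights $w'$, define

$$
\operatorname{err}_t(w,w')=\max_{|T|\le t}|\phi_w(T)-\phi_{w'}(T)|.
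$$

We minimize this error over probability vectors $w'$ with at most $k$ nonzero entries. Let $\varepsilon(k,t)$ be the supremum of that minimum over all dimensions, models, targets and backgrounds. In particular, $w'$ may depend on the model and the target. For $s\ge1$, let

$$
\rho_t(s)=\begin{cases}1/s,&t=1,\\ \ln(es)/s,&t=2,\\ \sqrt t\;s^{-1/2-1/t},&t\ge3.\end{cases}
$$

**Theorem 1** For all integers $k,t\ge1$,

$$
\varepsilon(k,t)\asymp\min\{1,\rho_t(k)\}.
$$

The lower bound holds for a single axis-parallel decision tree, whose size and dimension depend on $k$ and $t$. It remains valid when the $k$ selected background points may have arbitrary real weights.

Theorem 1 also controls the salient group. If $T'$ maximizes $\phi_{w'}$ among groups of size $t$, then $\phi_w(T')$ is within $2\operatorname{err}_t(w,w')$ of the maximum of $\phi_w$ among these groups.

Random sampling provides a useful comparison. Its expected error can be of order $k^{-1/2}$ already for $d=1$: take two equally weighted baselines with outputs $\pm1$. On the other hand, sampling pays nothing for the dimension.

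**Proposition 1** If $w'$ is the empirical distribution of $k$ independent draws from $w$, then $\mathbb E\operatorname{err}_t(w,w')\le4\sqrt{t/k}$.

**Proof** Let $\xi(S)=\sum_j(w'_j-w_j)v_{z_j}(S)$. Hoeffding's lemma gives $\mathbb Ee^{\lambda|\xi(S)|}\le2e^{\lambda^2/(2k)}$ for each $S$ and $\lambda>0$. The set $S_p\cup T$ is distributed as $S_p$ conditioned on $T\subseteq S_p$. For a fixed sample and $|T|\le t$, Jensen's inequality therefore gives

$$
\exp\big(\lambda|\mathbb E_{S_p}\xi(S_p\cup T)|\big)\le p^{-t}\,\mathbb E_{S_p}e^{\lambda|\xi(S_p)|}.
$$

The right side does not depend on $T$. Taking logarithms and averaging over the sample yields

$$
\mathbb E\max_{|T|\le t}|\mathbb E_{S_p}\xi(S_p\cup T)|\le\frac{t\ln(1/p)+\ln2}{\lambda}+\frac{\lambda}{2k}.
$$

With $\lambda=2\sqrt{tk}$, the integral over $p$ is at most $2\sqrt{t/k}$. The second term of Eq. (2) is treated in the same way, with $1-p$ in place of $p$. □

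Since $k^{-1/t}\ge1/e$ for $t\ge\ln k$, sampling attains the rate of Theorem 1 in that range.

## 3 The thinning approach

We repeatedly remove a constant fraction of the baselines and reweight the rest. We first bound the error of one step by a covering radius, and then estimate that radius for group values.

### 3.1 Thinning by linear programs

On $\mathbb R^n$ we use the norm $\|u\|=(n^{-1}\sum_ju_j^2)^{1/2}$, with inner product $\langle\cdot,\cdot\rangle$ and unit ball $\mathbb B$. The symbols $u\cdot y$, $\|u\|_1$ and $\|u\|_2$ keep their usual meanings. For a finite set $A$, let $K(A)$ be the convex hull of $A\cup(-A)\cup\{0\}$. For real $s\ge0$, define

$$
\operatorname{rad}(A,s)=\inf\{\Delta>0:\ K(A)\subseteq L+Z+\Delta\mathbb B,\ \ \dim L+\ln|Z|\le s\},
$$

where $L$ ranges over subspaces and $Z$ over finite sets. We call $s$ the *budget*. Three properties are immediate.

- (P1) $\operatorname{rad}(A,s)\le\max_{a\in A}\|a\|$.
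- (P2) $\operatorname{rad}(A,s)=0$ if $A$ spans a space of dimension at most $s$.
- (P3) If $A\subseteq\lambda_1K(A_1)+\lambda_2K(A_2)$ with $\lambda_1,\lambda_2\ge0$, then $\operatorname{rad}(A,s_1+s_2)\le\lambda_1\operatorname{rad}(A_1,s_1)+\lambda_2\operatorname{rad}(A_2,s_2)$.

The following linear program is that of Eldan and Singh [10]. We analyze it under a covering hypothesis.

**Lemma 1** Let $n\ge8$, $w\in\mathbb R^n$ and $\operatorname{rad}(A,n/8)<\Delta$. Let $\gamma$ have independent standard Gaussian coordinates. With probability at least $2/5$, every solution of

$$
\max\ \gamma\cdot y\quad\text{subject to}\quad y\in[-1,1]^n,\quad w\cdot y=0,\quad|a\cdot y|\le400n\Delta\ \ (a\in A) \tag{3}
$$

has at least $n/2$ coordinates in $\{-1,1\}$.

**Proof** Let $y$ be a solution and $J=\{j:|y_j|<1\}$. Duality and complementary slackness give $\gamma=\theta w+\tau u+q$, where $\theta\in\mathbb R$, $\tau\ge0$ and $u\in K(A)$. Here $q$ vanishes on $J$, $q\cdot y\ge0$, and $\tau\,u\cdot y=400n\Delta\tau$. Hence $400n\Delta\tau\le\gamma\cdot y\le\|\gamma\|_1$.

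By Markov's inequality, $\|\gamma\|_1\le2n$ with probability at least $3/5$. In that event $\tau\le\tau_0:=1/(200\Delta)$. For $L$ and $Z$ witnessing the hypothesis, we get $\tau u\in L+\tau_0Z+\mathbb B/200$.

Suppose also that $|J|>n/2$. For some $z\in Z$, the restriction $\gamma_J$ is then within Euclidean distance $\sqrt n/200$ of the restriction of $L+\mathbb Rw+\tau_0z$ to $J$. This affine subspace of $\mathbb R^J$ has codimension $n'\ge n/2-n/8-1\ge n/4$.

A ball of radius $R$ in $\mathbb R^{n'}$ has Gaussian measure at most $(eR^2/n')^{n'/2}$, by multiplying its volume by the largest density. For fixed $J$ and $z$, the event therefore has probability at most $(e/10^4)^{n/8}$. There are at most $2^ne^{n/8}$ choices of $(J,z)$. Their total probability is at most $(256e^2/10^4)^{n/8}<1/5$. □

Consider a finite set $\mathcal Q$ of *queries*, where query $q$ has value $\alpha_j(q)$ at baseline $j$. For a set $J$ of baselines and $\beta\in[0,1]^J$, let

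$$
A(J,\beta)=\{(\beta_j\alpha_j(q))_{j\in J}:q\in\mathcal Q\}.
$$

---

**Algorithm 1** Baseline thinning

**Input:** Weights $w$, values $\alpha_j(q)$, integer $k\ge64$, function $\Delta(\cdot)$

**Output:** A probability vector with at most $k$ nonzero entries

While $w$ has $N'>k$ nonzero entries:

1. Let $J$ index the $n=\lceil N'/2\rceil$ smallest nonzero weights, and set $\beta_j=N'w_j/2$ for $j\in J$.
2. Solve (3) with $A(J,\beta)$, $(w_j)_{j\in J}$ and $\Delta(n)$. Redraw $\gamma$ until at least $n/2$ coordinates of $y$ are $\pm1$.
3. Replace $y$ by $-y$ if necessary, so that at least $n/4$ coordinates equal $-1$.
4. Set $w_j\leftarrow w_j(1+y_j)$ for $j\in J$.

Return $w$.

---

**Lemma 2** Suppose that $\operatorname{rad}(A(J,\beta),n/8)<\Delta(n)$ whenever $|J|=n\ge32$ and $\beta\in[0,1]^J$. Then Algorithm 1 solves $O(\ln N)$ linear programs in expectation. It changes each average $\sum_jw_j\alpha_j(q)$ by at most $800\sum_i\Delta(n_i)$, where $n_0,n_1,\dots$ is a finite sequence with $n_i\ge(8/7)^ik/2$.

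**Proof** The selected weights are at most $2/N'$, so $\beta\in[0,1]^J$ and Lemma 1 applies. The constraints in (3) keep $w$ a probability vector. One round changes each average by at most $(2/N')\,400n\Delta(n)\le800\Delta(n)$, and leaves at most $7N'/8$ nonzero weights. Number the rounds backwards from the last one. □

### 3.2 Two covering estimates

We use the following bound on the number of multisets. For real $x>0$ and $r=\lfloor x\rfloor$,

$$
\ln\binom{M+r}{r}\le x\ln\big(e(1+M/x)\big). \tag{4}
$$

It follows from the usual binomial estimate, because the right side increases with $x$. The first covering estimate is a standard use of Maurey's sampling argument; see Carl [11].

**Lemma 3** Let $s>0$, and suppose that $\|a\|\le\delta$ for all $a\in A$ and $\sum_{a\in A}\|a\|^2\le W^2$. Up to an absolute constant, $\operatorname{rad}(A,s)$ is at most each of

$$
\text{(a) }\ \delta\sqrt{\frac{\ln(2+|A|/s)}{s}},\qquad
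\text{(b) }\ \delta\sqrt{\frac{\ln(2+W^2/(\delta^2s))}{s}},\qquad
\text{(c) }\ \frac Ws.
$$

**Proof** For (a), put $\ell=\ln(2+|A|/s)$, $x=cs/\ell$ and $r=\lfloor x\rfloor$, where $c>0$ is a small absolute constant. If $r=0$, use (P1). Otherwise, independent sampling shows that each point of $K(A)$ is within $\delta/\sqrt r$ of an average of $r$ elements of $A\cup(-A)$. By Eq. (4), the logarithm of the number of such averages is at most $(cs/\ell)(1+\ell+\ln(2\ell/c))\le s$.

For (b), let $A_i$ contain the vectors with norm in $(2^{-i}\delta,2^{1-i}\delta]$, for $i\ge1$. Then $|A_i|\le4^iW^2/\delta^2$. Apply (a) to $A_i$ with budget $2^{-i}s$. By (P3),

$$
\operatorname{rad}(A,s)\lesssim\sum_{i\ge1}2^{-i/2}\delta\sqrt{\frac{\ln(2+8^iW^2/(\delta^2s))}{s}},
$$

which gives (b).

For (c), at most $s/2$ vectors have norm above $W\sqrt{2/s}$. Apply (P2) to them and (b) to the others, each with budget $s/2$. □

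The second estimate gives the sharp dependence on $t$. It concerns many probability measures whose densities have a common bound.

**Lemma 4** Let $(\Omega,\mu)$ be a probability space and $F:\Omega\to\mathbb B$ measurable. Let $g_1,\dots,g_M$ be probability densities with respect to $\mu$, each bounded by $D$. For all $x,\Delta>0$, the convex hull of the vectors $\int g_iF\,d\mu$ is covered by at most

$$
\exp\Big(x\ln\big(e(1+M/x)\big)+C\Delta^{-2}\ln(1+D/x)\Big)
$$

balls of radius $\Delta$, where $C$ is an absolute constant.

**Proof** A point of the hull is $\int gF\,d\mu$ for a mixture $g=\sum_i\pi_ig_i$. Let $r=\lfloor x\rfloor$ and draw $i_0,\dots,i_r$ independently from $\pi$. Form the positive density

$$
\hat g=\frac{D+g_{i_1}+\dots+g_{i_r}}{D+r}.
$$

At each point of $\Omega$, the bound $g_{i_0}\le D$ and exchangeability give

$$
\mathbb E\frac g{\hat g}\le(D+r)\,\mathbb E\frac{g_{i_0}}{g_{i_0}+\dots+g_{i_r}}\le\frac{D+r}{r+1}\le\kappa:=1+\frac Dx,
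$$

with the convention $0/0=0$. Multiply by $g$ and integrate. Some multiset $\{i_1,\dots,i_r\}$ then satisfies $\int g^2/\hat g\,d\mu\le\kappa$. Writing $d\nu=\hat g\,d\mu$, we have covered the hull by at most $\binom{M+r}r$ sets of the form

$$
Y_\nu=\Big\{\int qF\,d\nu:\ q\ge0,\ \int q\,d\nu=1,\ \int q^2\,d\nu\le\kappa\Big\}.
$$

Let $\gamma$ be a standard Gaussian vector for the inner product $\langle\cdot,\cdot\rangle$. For $\lambda>0$ and $q$ as above, the variational inequality for relative entropy gives

$$
\lambda\Big\langle\gamma,\int qF\,d\nu\Big\rangle\le\int q\ln q\,d\nu+\ln\int e^{\lambda\langle\gamma,F\rangle}d\nu.
$$

By Jensen's inequality, the first term is at most $\ln\kappa$, and the second has expectation at most $\lambda^2/2$. Hence $\mathbb E\sup_{u\in Y_\nu}\langle\gamma,u\rangle\le\sqrt{2\ln\kappa}$.

Sudakov's inequality [12] states that a set whose expected Gaussian supremum is $\omega$ can be covered by $\exp(O(\omega^2/\Delta^2))$ balls of radius $\Delta$. Apply it to each $Y_\nu$ and use Eq. (4). □

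### 3.3 Decomposition of group values

Fix a vector-valued game $F:2^{[d]}\to\mathbb B$. For disjoint sets $R,U\subseteq[d]$, define

$$
b_p(R,U)=\mathbb E\Big[F(S_p\cup R)\prod_{i\in U}\Big(\frac{\mathbb I[i\in S_p]}p-1\Big)\Big].
$$

These are rescaled $p$-biased Fourier coefficients [13].

**Lemma 5** For $0<p<1$, $R\subseteq T$ and any integer $l\ge0$,

$$
\mathbb EF(S_p\cup T)=\sum_{U\subseteq T\setminus R}b_p(R,U),\qquad
\sum_{U\subseteq[d]\setminus R,\ |U|\le l}\|b_p(R,U)\|^2\le p^{-l}.
$$

**Proof** The products in the definition, summed over $U\subseteq T\setminus R$, equal $p^{-|T\setminus R|}\,\mathbb I[T\setminus R\subseteq S_p]$. This proves the identity. The products are orthogonal, with second moments $((1-p)/p)^{|U|}\le p^{-l}$ when $|U|\le l$. Bessel's inequality proves the second statement. □

We next treat one range of $p$. We replace each group by a subset, its *core*, and show that the number of cores is bounded independently of $d$.

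**Lemma 6** Let $p_0>0$, $D=p_0^{-t}$, and let $I\subseteq[p_0,1]$ be an interval of positive length. Put $u(T)=|I|^{-1}\int_I\mathbb EF(S_p\cup T)\,dp$. For every $s>0$,

$$
\operatorname{rad}\big(\{u(T):|T|\le t\},s\big)\lesssim\sqrt{\frac{t+\ln(1+D/s)}s}.
$$

**Proof** Write $\ell=t+\ln(1+D/s)$. By (P1), we may assume $s\ge4$. Let $b(R,U)$ be the average of $b_p(R,U)$ over $I$. By linearity and convexity, Lemma 5 holds for $u$ and $b$, with $p_0^{-l}$ as the bound.

*Counting cores.* Set $\delta=4^{-t}$ and define cores recursively. The empty set is a core. If $R$ is a core, $U$ is nonempty and disjoint from $R$, $|R\cup U|\le t$ and $\|b(R,U)\|\ge\delta$, then $R\cup U$ is a core.

By Lemma 5, a core has at most $\delta^{-2}p_0^{-l}$ such extensions with $|U|=l$. An integer $r\le t$ can be written as an ordered sum of positive integers in at most $2^t$ ways, each with at most $t$ terms. So there are at most $Gp_0^{-r}$ cores of size $r$, where $G=(2/\delta^2)^t$. The total number of cores is $M\le(t+1)GD$, and $\ln((t+1)G/\delta^2)\lesssim t^2$.

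*From groups to cores.* Let $A'$ consist of the vectors $b(R,U)$ of norm less than $\delta$, where $R$ is a core, $U\ne\emptyset$ and $|R\cup U|\le t$. Lemma 5 gives

$$
\sum_{a\in A'}\|a\|^2\le\sum_{r=0}^tGp_0^{-r}p_0^{-(t-r)}=(t+1)GD.
$$

Given $T$, choose a core $R\subseteq T$ that is maximal under inclusion. Then $b(R,U)\in A'$ for every nonempty $U\subseteq T\setminus R$. Hence $u(T)\in u(R)+2^tK(A')$. By Lemma 3(b),

$$
2^t\operatorname{rad}(A',s/2)\lesssim2^{-t}\sqrt{\frac{t^2+\ln(1+D/s)}s}\lesssim\sqrt{\ell/s}. \tag{5}
$$

*Covering the cores.* Let $\mu$ be the law of $(p,S_p)$, with $p$ uniform on $I$. For each core, $u(R)=\int g_RF\,d\mu$, where the density $g_R(p,S)=p^{-|R|}\mathbb I[R\subseteq S]$ is at most $D$. Apply Lemma 4 with $x=cs/\ell^2$. For a sufficiently small absolute constant $c$,

$$
x\ln\big(e(1+M/x)\big)\le\frac{cs}{\ell^2}\big(O(\ell^2)+\ln(1/c)\big)\le\frac s{16},
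\qquad\ln(1+D/x)\lesssim\ell.
$$

Thus the convex hull $Q$ of the vectors $u(R)$ is covered by at most $e^{s/8}$ balls of radius $O(\sqrt{\ell/s})$.

Put $u_0=u(\emptyset)\in Q$. For $a,a'\in Q$ and $\lambda\in[0,1]$,

$$
\lambda a-(1-\lambda)a'=\big(\lambda a+(1-\lambda)u_0\big)-\big((1-\lambda)a'+\lambda u_0\big)+(2\lambda-1)u_0.
$$

The symmetric hull of the vectors $u(R)$ therefore lies in $Q-Q+\mathbb Ru_0$. It has covering radius $O(\sqrt{\ell/s})$ with budget $s/4+1\le s/2$. Combine this with Eq. (5) by (P3). □

**Theorem 2** For every $F:2^{[d]}\to\mathbb B$, every integer $t\ge1$ and every real $s\ge1$,

$$
\operatorname{rad}\big(\{\phi_F(T):|T|\le t\},4s\big)\lesssim\rho_t(s).
$$

**Proof** Let $\psi_F(T)=\int_0^1\mathbb EF(S_p\cup T)\,dp$ and $\bar F(S)=F([d]\setminus S)$. Eq. (2) gives $\phi_F=\psi_F-\psi_{\bar F}$. It suffices to treat $\psi_F$ with budget $2s$. We split its integral at a point $\eta$ and give each part budget $s$.

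By Lemma 5, the part above $\eta$ equals $\sum_{U\subseteq T}a(U)$, where $a(U)=\int_\eta^1b_p(\emptyset,U)\,dp$. Minkowski's inequality gives

$$
\Big(\sum_{|U|\le t}\|a(U)\|^2\Big)^{1/2}\le\int_\eta^1p^{-t/2}\,dp.
$$

By Lemma 3(c), this part has covering radius at most a constant times

$$
\frac{2^t}s\int_\eta^1p^{-t/2}\,dp. \tag{6}
$$

There are three cases.

- For $t=1$, take $\eta=0$. Then (6) equals $4/s$.
- For $t=2$, take $\eta=1/s$. Then (6) equals $4\ln(s)/s$, and the part below $\eta$ has norm at most $1/s$.
- For $t\ge3$, take $\eta=\min\{1,4s^{-1/t}\}$. Then (6) vanishes if $\eta=1$. Otherwise it is at most $2^{t+1}\eta^{1-t/2}/s=2\eta/\sqrt s$.

It remains to treat the part below $\eta$ in the last case. Divide it into the intervals $I_i=[2^{-i}\eta,2^{1-i}\eta]$, $i\ge1$, and give $I_i$ budget $2^{-i}s$. Since $\eta\ge s^{-1/t}$, Lemma 6 applies to $I_i$ with $D\le2^{it}s$. The total radius is at most a constant times

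$$
\sum_{i\ge1}2^{-i}\eta\sqrt{\frac{2^i\,it}s}\lesssim\eta\sqrt{t/s}\lesssim\rho_t(s).
$$

To justify the infinite sum, apply (P3) to the first $i_0$ intervals, bound the remainder by $2^{-i_0}\eta$ using (P1), and let $i_0\to\infty$. □

**Proof of the upper bound in Theorem 1** The error never exceeds $4$, so we may assume $k\ge64$ and need only prove the bound $O(\rho_t(k))$. Take the groups of size at most $t$ as queries, with $\alpha_j(T)=\phi_{v_{z_j}}(T)$.

The game $F(S)=(\beta_jv_{z_j}(S))_{j\in J}$ takes values in $\mathbb B$. By Theorem 2, Lemma 2 applies with $\Delta(n)=C\rho_t(n/32)$ for an absolute constant $C$. We have $\rho_t(\lambda s)\le2\lambda^{-1/2}\rho_t(s)$ for $\lambda,s\ge1$. The error is therefore at most a constant times

$$
\sum_{i\ge0}(7/8)^{i/2}\rho_t(k/64)\lesssim\rho_t(k).\qquad\square
$$

Each linear program has at most $N$ variables and $O(N+(d+1)^t)$ constraints. For weighted sums of trees, the BGShapTree algorithm [6] computes each coefficient in polynomial time.

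### 3.4 Shared baselines for tree models

So far the selected baselines depend on the target. Tree structure allows one selection to serve many targets. Write $h_t=\sum_{i\le t}\binom hi\le2^h$.

**Theorem 3** Let $f$ be a convex combination of axis-parallel trees with outputs in $[-1,1]$, each with at most $m$ leaves and depth at most $h$. Let $\mathcal Q$ be a set of $M\ge1$ pairs $(x^*,T)$ with $|T|\le t$. For every background and every $k\ge1$, there is one probability vector $w'$ with at most $k$ nonzero entries whose error on every pair in $\mathcal Q$ is

$$
O\Big(\frac{\sqrt{m\,h_t\ln(2+M)}}k\Big).
$$

**Proof** We may assume $k\ge64$. Fix $J$ and $\beta$ as in Lemma 2, with $n=|J|\ge32$. Let $\omega$ consist of a tree $g$ drawn with its ensemble weight and a set $S=S_p$, with $p$ uniform on $[0,1]$. By Eq. (2), the vector $a\in A(J,\beta)$ of a query $(x^*,T)$ equals $\mathbb E_\omega a^\omega$, where

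$$
a_j^\omega=\beta_j\big(g(c_{z_j}(S\cup T))-g(c_{z_j}(S\setminus T))\big),\qquad\|a^\omega\|\le2.
$$

Decompose $g$ into leaves as in [6]. Let $P$ be the set of features on the path of a leaf. The indicator that a hybrid reaches this leaf is a product of two factors. One depends on $x^*$ and not on $j$. The other tests $z_j$ on $P\setminus(S\cup T)$ or on $P\setminus(S\setminus T)$.

For fixed $\omega$, these tests are determined by the leaf and by $T\cap P$. Hence the vectors $a^\omega$ of all queries lie in one subspace of dimension at most $R=2mh_t$. Let $\Pi_\omega$ be the orthogonal projection onto it.

The positive semidefinite operator $\Pi=\mathbb E\Pi_\omega$ has trace at most $R$. Put $s=n/16$, and let $L$ be spanned by the eigenvectors of $\Pi$ with eigenvalue above $R/s$. Then $\dim L\le s$. For every $y\perp L$ with $\|y\|=1$,

$$
|\langle y,a\rangle|\le2\,\mathbb E\|\Pi_\omega y\|\le2\sqrt{\langle y,\Pi y\rangle}\le2\sqrt{R/s}.
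$$

Apply (P2) to the components in $L$ and Lemma 3(a) to the components orthogonal to $L$. This gives $\operatorname{rad}(A(J,\beta),n/8)\lesssim\sqrt{R\ln(2+M)}/n$. Lemma 2 completes the proof. □

The splits of $B$ trees divide the targets into at most $(Bm)^d$ classes with identical explanations. Hence one set of $k$ baselines serves all targets and all $2^d$ groups, with error $O(\sqrt{m\,2^hd\ln(2Bm)}/k)$.

## 4 Related work

The closest work in explanation is that of Baniecki et al. [5]. They compress the background by kernel thinning [14], and bound the explanation error through a discrepancy between kernel density estimates. Their selection uses neither the model nor the target, which makes it cheaper than ours. Theorem 1 identifies the best possible guarantee when both may be used, and its lower bound applies to their selection as well. Zern et al. [15] and Wettenstein et al. [16] accelerate exact computation on trees with the whole background, which is a different task.

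The closest mathematical work is that of Reis and Rothvoss [7]. For vectors in the unit ball of $\ell_p$, with $p\ge3$, they obtain $k$-term approximations with uniform error $O(\sqrt p\,k^{-1/2-1/p})$. Our rate for $t\ge3$ has this form with $p=t$. Their theorem does not yield it directly, since group values have no dimension-free $\ell_t$ bound: a single relevant feature can give value one to $\binom{d-1}{t-1}$ groups. Lemmas 4 and 6 overcome this without losing a factor exponential in $t$.

For $t=1$, the upper bound follows from known partial coloring methods [7,17] once the Shapley vector is seen to have bounded Euclidean norm. Exponents of a similar shape occur in geometric discrepancy [18].

Several ingredients are borrowed. Repeatedly deleting and doubling weights is a classical sparsification scheme; see Talagrand [19]. The change of measure in Proposition 1 and Lemma 4 is familiar from adaptive data analysis [20]. The exchangeability step in Lemma 4 follows the usual analysis of Laplace's add-one estimator. The construction of cores resembles regularity decompositions of Boolean functions [21]. Lemma 7 below uses a random embedding of the type introduced by Kashin [22].

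## 5 Lower bounds

This section proves the lower bound in Theorem 1, and then considers synthetic and shared baselines.

### 5.1 Realization by a tree, and individual features

Take games $v_1,\dots,v_N:2^{[d]}\to[-1,1]$ with $v_j([d])=0$. Let $x^*=0$ and $z_j=(j,\dots,j)$. On $\{0,\dots,N\}^d$, set $f(0)=0$ and

$$
f(x)=v_j(\{i:x_i=0\}),\quad\text{where $j$ is the value of the first nonzero coordinate of }x. \tag{7}
$$

Extend $f$ to $\mathbb R^d$ by rounding each coordinate to the grid. Then $f$ is an axis-parallel decision tree and $v_{z_j}=v_j$.

Unless stated otherwise, the background weights are uniform. If $w'\in\mathbb R^N$ has at most $k$ nonzero entries, then $y=w-w'$ has at least $N-k$ entries equal to $1/N$.

For $t=1$, take $N=k+1$, $d=N+1$ and $v_j(S)=\mathbb I[1\notin S,\ j+1\in S]$. Feature $j+1$ has value $1/2$ in game $v_j$ and value zero in the other games. Some baseline is omitted, so the error is at least $1/(2k+2)$.

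### 5.2 Pairs

Let $Q$ be the least power of two with $(Q-1)^2\ge2k$, so $Q\asymp\sqrt k$. Let $H$ be the set of nonconstant rows of the Sylvester–Hadamard matrix of order $Q$. These $Q-1$ sign vectors are orthogonal and have sum zero.

Use one gate feature and two blocks of $Q$ features. Let $S^1,S^2\subseteq[Q]$ describe the parts of $S$ in the two blocks. For each $(\sigma,\sigma')\in H^2$, define

$$
v_{\sigma,\sigma'}(S)=\mathbb I[\text{gate}\notin S]\ \operatorname{sgn}\Big(\sum_{a\in S^1}\sigma_a\Big)\operatorname{sgn}\Big(\sum_{b\in S^2}\sigma'_b\Big),
$$

where $\operatorname{sgn}0=0$. There are $N=(Q-1)^2$ games.

Let $X=\sum_{a\in S_p^1}\sigma_a$ and $\chi(p)=\mathbb E|X|/(Qp(1-p))$. The variable $X$ is symmetric, and its law does not depend on $\sigma$. Complementation gives $\chi(p)=\chi(1-p)$.

By permuting features within or between the two sign classes, we see that $\sigma_a\mathbb E[\operatorname{sgn}(X)\,\mathbb I[a\in S_p^1]]$ does not depend on $a$. These $Q$ numbers sum to $\mathbb E|X|$. Since $\mathbb E\operatorname{sgn}X=0$,

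$$
\mathbb E[\operatorname{sgn}X\mid a\in S_p^1]=\sigma_a(1-p)\chi(p),\qquad
\mathbb E[\operatorname{sgn}X\mid a\notin S_p^1]=-\sigma_a\,p\,\chi(p).
$$

By Eq. (2), the group with feature $a$ from the first block and feature $b$ from the second has value $\theta\sigma_a\sigma'_b$, where

$$
\theta=\int_0^1(1-p)(1-2p)\chi(p)^2\,dp=\frac12\int_0^1(1-2p)^2\chi(p)^2\,dp.
$$

With $V=Qp(1-p)$, we have $\mathbb EX^2=V$ and $\mathbb EX^4\le3V^2+V$. Hölder's inequality gives

$$
\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}. \tag{8}
$$

Hence $\chi(p)^2\ge1/(1+3Qp)$. Integrating over $[0,1/4]$ yields $\theta\ge\ln(1+3Q/4)/(24Q)$.

The sign vectors $\sigma\otimes\sigma'$ are orthogonal. So the root mean square error over these $Q^2$ groups equals $\theta\|y\|_2$. Since $\|y\|_2\ge1/\sqrt{2N}$, the largest error is at least a constant times $\ln(Q)/Q^2\asymp\rho_2(k)$.

### 5.3 Larger groups

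We use groups that can still be recognized after up to $t$ random features are added. Each group stores one linear test of the weights.

**Lemma 7** Let $t\ge2$, $r\ge1$ and $N=rt$. There is a dimension $d$ with $2t<d\lesssim t\,r^{1/t}$, and there are games $v_1,\dots,v_N$ with values in $[-1,1]$ that vanish on sets of size above $2t$, such that

$$
\max_{|T|=t}\Big|\sum_jy_j\phi_{v_j}(T)\Big|\gtrsim r^{-1/2-1/t}\,\|y\|_1\qquad\text{for all }y\in\mathbb R^N.
$$

**Proof** *The tests.* Draw $R=100r$ independent uniform sign vectors $\zeta_1,\dots,\zeta_R$ in $\mathbb R^r$. Eq. (8) gives $\mathbb E|\zeta_1\cdot u|\ge1/\sqrt3$ when $\|u\|_2=1$. Symmetrization and the contraction inequality [12] give

$$
\mathbb E\sup_{\|u\|_2=1}\Big(\mathbb E|\zeta_1\cdot u|-\frac1R\sum_i|\zeta_i\cdot u|\Big)\le\frac2R\,\mathbb E\Big\|\sum_i\zeta_i\Big\|_2\le2\sqrt{r/R}=\frac15.
$$

We can therefore fix the vectors so that $R^{-1}\sum_i|\zeta_i\cdot u|\ge\|u\|_2/3$ for all $u$.

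Let $\sigma^1,\dots,\sigma^M\in\{-1,1\}^N$ list the $M=R2^t$ vectors $(\pm\zeta_i,\dots,\pm\zeta_i)$ with $t$ blocks and all choices of signs. Split $y$ into blocks $y^1,\dots,y^t\in\mathbb R^r$. Then

$$
Y:=\max_a|\sigma^a\cdot y|=\max_i\sum_l|\zeta_i\cdot y^l|\ge\frac13\sum_l\|y^l\|_2\ge\frac{\|y\|_1}{3\sqrt r}. \tag{9}
$$

*The groups.* Set $d=t+\lceil2t(16M)^{1/t}\rceil$. Then $d\lesssim t\,r^{1/t}$ and

$$
\big(2t/(d-t)\big)^t\le1/(16M). \tag{10}
$$

Draw $2M$ independent uniform $t$-subsets of $[d]$. To *enlarge* one of them, choose $l$ uniformly from $\{0,\dots,t\}$ and add a uniform $l$-subset of its complement. Its *failure probability* is the probability, given the drawn sets, that the enlargement contains another drawn set.

A uniform $t$-set lies in a given set of size at most $2t$ with probability at most $(2t/d)^t$. By Eq. (10), each failure probability has expectation at most $1/8$. Hence, in some outcome, at least $M$ sets have failure probability at most $1/4$. Keep $M$ of them and call them $T_1,\dots,T_M$.

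*The games.* Put $v_j(S)=\sigma_j^a$ if $|S|\le2t$ and $T_a$ is the only kept set contained in $S$. Put $v_j(S)=0$ otherwise. Let $v=\sum_jy_jv_j$ and choose $a$ with $|\sigma^a\cdot y|=Y$. By Eq. (1),

$$
\phi_v(T_a)=\frac1{d-t+1}\sum_{l=0}^{d-t}\mathbb E\big[v(U_l\cup T_a)-v(U_l)\big],
$$

where $U_l$ is a uniform $l$-subset of $[d]\setminus T_a$.

Each value $v(U_l\cup T_a)$ is either $\sigma^a\cdot y$ or zero. By the failure bound, the sum of their expectations has absolute value at least $\frac34(t+1)Y$.

The value $v(U_l)$ vanishes unless $t\le l\le2t$. For these $l$, Eq. (10) shows that $U_l$ contains a kept set with probability at most $1/16$. Also $|v|\le Y$. Therefore

$$
|\phi_v(T_a)|\ge\frac{(t+1)(3/4-1/16)}{d-t+1}\,Y\gtrsim r^{-1/t}Y.
$$

Eq. (9) completes the proof. □

For $t\ge3$, take $r=\lceil2k/t\rceil\le3\max\{1,k/t\}$. Then $N\ge2k$, so $\|w-w'\|_1\ge1/2$. By Lemma 7, the error is at least a constant times

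$$
\min\{1,(t/k)^{1/2+1/t}\}\ge\min\{1,\rho_t(k)\}.
$$

Together with Sections 5.1 and 5.2, this completes the proof of Theorem 1. □

### 5.4 Synthetic baselines

The mean, all-zero and all-one baselines used in [6] need not belong to the data. For fixed $t$, such freedom does not change the exponent.

**Proposition 2** For every $t\ge1$ and $k\ge2$, there are a tree with outputs in $[-1,1]$, a target and a background with the following property. Any $k$ baselines in $\mathbb R^d$, with any real weights, make an error on some group of size at most $t$ of at least $1/(2k+2)$ if $t=1$, and at least $c_t(k\ln k)^{-1/2-1/t}$ if $t\ge2$. Here $c_t>0$ depends only on $t$.

**Proof** For the trees of Eq. (7), it suffices to consider baselines on the grid. In the example of Section 5.1, the game of a baseline whose first coordinate is $j$ depends only on features $1$ and $j+1$. So some feature with true value $1/(2k+2)$ receives value zero.

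For $t\ge2$, use Lemma 7 with a large even $r$. A baseline with more than $2t$ zero coordinates has the zero game. Any other baseline's game is determined by its zero set and its first $2t+1$ coordinates. The number of games is thus at most

$$
\Gamma=1+(d+1)^{2t}(N+1)^{2t+1},\qquad\ln\Gamma\lesssim_t\ln r.
$$

The Gilbert–Varshamov bound gives $e^{\Omega(N)}$ probability vectors, each uniform on $N/2$ indices, with pairwise $\ell_1$ distances at least $1/4$. Take them as candidate background weights. By Lemma 7, their vectors of group values are at least $5\delta$ apart in the maximum norm, where $\delta=c\,r^{-1/2-1/t}\le1$ for an absolute constant $c>0$.

Suppose that each candidate can be approximated within $\delta$ by $k$ baselines. The approximating vectors have maximum norm at most $3$ and lie in at most $\Gamma^k$ subspaces of dimension at most $k$. They are therefore covered by $\Gamma^k(1+6/\delta)^k$ balls of radius $\delta$.

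No two approximating vectors lie in the same ball, since their candidates would then be within $4\delta$. It follows that $r\lesssim_tk\ln r$. This fails for $r=2\lceil C_tk\ln k\rceil$ with $C_t$ large enough. □

### 5.5 Shared baselines

Some restriction on the model is necessary in Theorem 3.

**Proposition 3** For every $k\ge1$, there are a tree on two features with outputs in $[-1,1]$ and $O(k^2)$ leaves, a background, and fewer than $4k$ targets with the following property. Any $k$ background points with real weights shared by all targets make an error of at least $1/\sqrt{32k}$ on an individual feature of some target.

**Proof** Choose a power of two $N$ with $2k\le N<4k$, and a Hadamard matrix $H$ of order $N$. On $\{0,\dots,N\}^2$, set $f(a,j)=H_{aj}$ for $a,j\ge1$, and $f=0$ otherwise. Take targets $(a,0)$ and uniformly weighted baselines $(0,j)$, for $a,j\in[N]$.

For target $(a,0)$ and baseline $(0,j)$, feature $1$ has value $H_{aj}/2$. The largest error over the targets is therefore

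$$
\tfrac12\max_a|(Hy)_a|\ge\tfrac12\|y\|_2\ge\frac1{2\sqrt{2N}}\ge\frac1{\sqrt{32k}}.\qquad\square
$$

## 6 Conclusion

We have determined, up to absolute constants, the worst-case number of weighted background points needed to represent all group Shapley values up to a given size for one prediction of a bounded model. Group size governs the answer. The optimal error passes from $1/k$ for individual features to the sampling rate $\min\{1,\sqrt{t/k}\}$ once $t$ reaches $\ln k$.

These results concern the number of baselines. Algorithm 1 first reads the group values of the candidate baselines, although Proposition 1 allows the candidates to be reduced to $O(t/\varepsilon^2)$ for accuracy $\varepsilon$. It remains open whether the optimal rate can be attained for growing $t<\ln k$ without enumerating groups. The optimal dependence on tree size for shared baselines is also open.

## References

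1. Shapley L S. A value for n-person games. In: Contributions to the Theory of Games II. Princeton University Press, 1953, 307–317
2. Sundararajan M, Najmi A. The many Shapley values for model explanation. In: Proceedings of the 37th International Conference on Machine Learning. 2020
3. Merrick L, Taly A. The explanation game: explaining machine learning models using Shapley values. In: Machine Learning and Knowledge Extraction (CD-MAKE). 2020
4. Lundberg S M, Erion G, Chen H, et al. From local explanations to global understanding with explainable AI for trees. Nature Machine Intelligence, 2020, 2(1): 56–67
5. Baniecki H, Casalicchio G, Bischl B, Biecek P. Efficient and accurate explanation estimation with distribution compression. In: International Conference on Learning Representations. 2025. arXiv:2406.18334
6. Xu F, Zhou Z J, Ni J, Gao W. Interpretation with baseline Shapley value for feature groups on tree models. Frontiers of Computer Science, 2025, 19(5): 195316
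7. Reis V, Rothvoss T. Approximate Carathéodory bounds via discrepancy theory. 2022, arXiv:2207.03614
8. Marichal J L, Kojadinovic I, Fujimoto K. Axiomatic characterizations of generalized values. Discrete Applied Mathematics, 2007, 155(1): 26–43
9. Owen G. Multilinear extensions of games. Management Science, 1972, 18(5): 64–79
10. Eldan R, Singh M. Efficient algorithms for discrepancy minimization in convex sets. 2014, arXiv:1409.2913
11. Carl B. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. Annales de l'Institut Fourier, 1985, 35(3): 79–118
12. Ledoux M, Talagrand M. Probability in Banach Spaces. Springer, 1991
13. O'Donnell R. Analysis of Boolean Functions. Cambridge University Press, 2014
14. Dwivedi R, Mackey L. Kernel thinning. In: Proceedings of the 34th Conference on Learning Theory. 2021
15. Zern A, Broelemann K, Kasneci G. Interventional SHAP values and interaction values for piecewise linear regression trees. In: Proceedings of the 37th AAAI Conference on Artificial Intelligence. 2023
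16. Wettenstein R, Nadel A, Boker U. WOODELF-HD: efficient background SHAP for high-depth decision trees. 2026, arXiv:2604.10569
17. Spencer J. Six standard deviations suffice. Transactions of the American Mathematical Society, 1985, 289(2): 679–706
18. Matoušek J. Tight upper bounds for the discrepancy of half-spaces. Discrete & Computational Geometry, 1995, 13: 593–601
19. Talagrand M. Embedding subspaces of $L_1$ into $\ell_1^N$. Proceedings of the American Mathematical Society, 1990, 108(2): 363–369
20. Russo D, Zou J. Controlling bias in adaptive data analysis using information theory. In: Proceedings of the 19th International Conference on Artificial Intelligence and Statistics. 2016
21. Jones C. A noisy-influence regularity lemma for Boolean functions. 2016, arXiv:1610.06950
22. Kashin B S. Diameters of some finite-dimensional sets and classes of smooth functions. Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya, 1977, 41(2): 334–351
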